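# Stability of the Optimal Transmission Power Allocation for Remote Estimation with Multi-packet Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether a discounted-optimal power allocation keeps the mean error covariance of a remote Kalman filter bounded. The sensors have finitely many power levels, the channel is memoryless, and the plant is reachable from its process noise. Pezzutto, Schenato and Dey gave sufficient conditions for the existence of a stabilizing policy and of a stationary optimal policy with finite cost. We replace them by necessary and sufficient conditions, and then study the optimal policy itself. Our main result holds for any fixed discount factor: optimal policies are stabilizing on every stabilizable network if and only if the state matrix has at most one Jordan block for each eigenvalue modulus larger than one. For almost all state and output matrices, we give a closed-form discount threshold above which optimal policies stabilize every stabilizable network. The same formula applies when an unstable modulus carries a single real pole with two Jordan blocks, and there it cannot be lowered.

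## 1 Introduction

When wireless sensors report to a common estimator, their transmission powers determine which measurements survive fading and interference. A natural design minimizes a discounted sum of estimation error and power. If the plant is unstable, the designer needs to know whether this problem is well posed and whether its solution keeps the error bounded.

For uncontrolled packet losses, boundedness has been studied since Sinopoli et al. [2]. Mo and Sinopoli [3] treated eigenvalues of distinct magnitudes, Park and Sahai [4] found the general criterion in terms of eigenvalue cycles, and Marelli et al. [5] covered random measurement equations. For controlled transmissions, Liu et al. [6] give an exact condition for independent plants whose sensors send local estimates. Hmedi et al. [7] assume stabilizability and prove that average-cost optimal and long rolling-horizon schedules are stabilizing. For lossless links, Asghar et al. [8] modify the greedy rule to guarantee boundedness.

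Our starting point is the infinite-horizon theorem of Pezzutto, Schenato and Dey [1, Sec. 4], for receivers with multi-packet reception. Under either of two sufficient conditions, they exhibit a stabilizing policy and deduce that a stationary optimal policy exists. Their boundedness result concerns the auxiliary policy and does not carry over to the optimal one. General results on discounted control [9]–[11] guarantee stability or recurrence when the discount factor is close enough to one. They do not identify the plants for which it is irrelevant.

The contributions of this paper, for the model of Sec. 2, are the following.

(i) We give exact conditions for finite optimal cost and for stabilizability (Proposition 3).

(ii) Whenever the optimal cost is finite, we bound the growth of the mean covariance under every optimal policy. The rate does not depend on the noise covariances or on the price of power (Proposition 5).

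(iii) We characterize the state matrices for which optimality implies stability on every stabilizable network (Proposition 7). This is the main result, and it includes the one-step-ahead policy.

(iv) For real poles and generic conjugate pairs we bound the rate in closed form. For real poles we prove that the bound is sharp (Propositions 8 and 10).

Sec. 2 and Sec. 3 describe the model and the channel. Sec. 4 treats existence, Sec. 5 stability, and Sec. 6 the closed forms. Sec. 7 gives examples, including one in which the hypotheses of [1] hold and no optimal policy is stabilizing. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 System model

The plant and the $N$ sensors are
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),$$
with $x(k)\in\mathbb R^n$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R_i\succ0$. As in [1], **we assume throughout that $(A,\sqrt Q)$ is reachable**. We exclude nilpotent $A$, for which the covariance is always bounded.

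Let $\gamma(k)$ be the set of sensors received in slot $k$. Let $C_\gamma$ and $R_\gamma$ be the corresponding stacked and block-diagonal matrices. The covariance $P_k=P(k|k-1)$ starts from any $P_0\succeq0$ and obeys $P_{k+1}=g_{\gamma(k)}(P_k)$, where
$$g_\gamma(P)=\min_K\big\{(A-KC_\gamma)P(A-KC_\gamma)'+KR_\gamma K'\big\}+Q. \tag{1}$$
The minimum is in the semidefinite order. Hence $g_\gamma$ is monotone, and for $X\succeq0$,
$$C_\gamma X=0\ \Longrightarrow\ g_\gamma(P+X)=g_\gamma(P)+AXA'. \tag{2}$$
We write $g^0_\gamma$ for the map (1) with $Q=0$ and $R_\gamma=0$. The letter $c$ denotes positive constants that may change from line to line.

### 2.2 Channel and receiver model

In each slot the estimator picks an action $u$ from a finite set $\mathcal U$ and pays a price $\pi(u)\ge0$. The arrival set has law $\mathbf P(\gamma|u)$, independently of the past and of the noises. We call the sensors, actions, prices and arrival laws a *network*. Our positive results allow arbitrary arrival laws.

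The model of [1] is a special case, which we call a *Rayleigh network*. There $u$ is the vector of transmission powers and $\pi(u)=\mu\sum_iu_i$. The received powers are independent exponential variables with means $s_iu_i$, and the noise power is $\sigma^2$. A packet is decoded when its signal-to-interference-and-noise ratio exceeds $\alpha$. The *simple receiver* treats all other signals as noise. The receiver with Successive Interference Cancellation (SIC) decodes from the strongest signal down and subtracts what it has decoded.

### 2.3 Cost and stability

A policy may use $P_0$ and the past actions and arrivals, but not the measured values. For $\beta\in[0,1)$ let
$$V(P_0)=\inf\ \mathbb E\sum_{k\ge0}\beta^k\big(\mathrm{Tr}\,P_{k+1}+\pi(u_k)\big),\qquad F(P)=\mathrm{Tr}\,P+\beta V(P).$$
The costs are nonnegative and $\mathcal U$ is finite. Therefore [12, Ch. 9], $V$ is the limit of value iteration started at zero and satisfies
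$$V(P)=\min_{u\in\mathcal U}\Big\{\pi(u)+\sum_\gamma\mathbf P(\gamma|u)F(g_\gamma(P))\Big\}. \tag{3}$$

When $V$ is finite, we call a policy *optimal* if it almost surely picks a minimizer of (3) in every slot. For $\beta>0$ this is equivalent to attaining $V$. For $\beta=0$ it is the one-step-ahead policy of [1].

A policy is *stabilizing* if $\sup_k\mathbb E\,\mathrm{Tr}\,P_k<\infty$ for every $P_0$. A network is *stabilizable* if it admits such a policy. A policy has *growth rate at most* $\bar\theta$ if, for each $\theta>\bar\theta$, there is $c$ such that
$$\mathbb E\,\mathrm{Tr}\,P_k\le c\Big(\theta^k\,\mathrm{Tr}\,P_0+\sum_{j=0}^{k-1}\theta^j\Big)\quad\text{for all }k,\ P_0. \tag{4}$$

## 3 Channel characterization

Say that sensor $i$ *sees* $z\in\mathbb C^n$ if $C_iz\neq0$. The smallest probability of receiving nothing about $z$ in one slot is
$$q(z)=\min_{u\in\mathcal U}\mathbf P(C_\gamma z=0\,|\,u).$$

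A *radius* is the modulus $r$ of a nonzero eigenvalue of $A$. Let $d\ge1$ be the least integer such that $\lambda^d=\tilde\lambda^d$ whenever the ratio of two nonzero eigenvalues $\lambda,\tilde\lambda$ is a root of unity. Define
$$\Theta_r=r^2\max_z\Big(\prod_{t=0}^{d-1}q(A^tz)\Big)^{1/d},\qquad\Theta=\max_r\Theta_r,$$
where $z$ ranges over the eigenvectors of $A^d$ whose eigenvalue has modulus $r^d$. When $d=1$, $\Theta$ is the largest value of $|\lambda|^2q(z)$ over the eigenpairs of $A$.

The next lemma lets us build counterexamples inside the model of [1].

**Lemma 1.** *Consider a Rayleigh network with the simple receiver, $\alpha=1$, and powers in $\{0,1\}$.*

*(a) The gains can be chosen so that sensor $i$, transmitting alone, has any prescribed loss probability $q_i\in(0,1)$.*

*(b) Forbidding simultaneous transmissions changes neither $q(\cdot)$ nor $V$.*

*(c) If $V$ is finite and sensor $i$ is active in a minimizer of (3), then transmitting from $i$ alone is also a minimizer.*

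**Proof.** See Appendix A.

## 4 Optimal power allocation: existence

**Lemma 2.** *(a) For every $\theta>\Theta$ some policy satisfies (4).*

*(b) There is $c>0$ such that every policy satisfies $\mathbb E\,\mathrm{Tr}\,P_{\ell n}\ge c\sum_{j=0}^{\ell-1}\Theta^{jn}$ for all $\ell\ge1$ and all $P_0$.*

**Proof.** See Appendix A.

**Proposition 3.** *(a) If $\beta\Theta<1$, then $V(P)\le c(1+\mathrm{Tr}\,P)$ and a stationary optimal policy exists. If $\beta\Theta\ge1$, every policy has infinite cost.*

*(b) The network is stabilizable if and only if $\Theta<1$.*

**Proof.** See Appendix A.

Part (b) is the controlled counterpart of the eigenvalue-cycle criteria of [4], [5]. The policy behind it persists until a useful packet arrives, an idea also used in [6]. To compare with [1], take $N$ copies of a scalar plant with pole $r>1$, each with its own sensor, whose loss probability is $q$ when it transmits alone at full power. Each condition of [1] requires at least $q<r^{-2N}$. The exact condition is $q<r^{-2}$.

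## 5 Optimal power allocation: stability

We now turn to the optimal policy. Call slot $k$ *$\delta$-effective* if $\mathrm{Tr}\,P(k|k)<(1-\delta)\,\mathrm{Tr}\,P_k$. The key fact is deterministic: while the covariance is large, effective slots are rare.

**Lemma 4.** *For every $\delta\in(0,1)$ there are $L$ and $M$ with the following property. For any $P_0$ and any arrival sequence such that $\mathrm{Tr}\,P_k\ge L$ for all $k<T$, at most $\delta T+M$ of the slots $k<T$ are $\delta$-effective.*

**Proof.** See Appendix B.

A large covariance therefore mostly follows the open-loop dynamics, which align it with eigenvectors of a single radius. Let
$$E_r=\mathbb R^n\cap\bigoplus_{|\lambda|=r}\ker(A-\lambda I),\qquad\mathcal S_r=\{X\succeq0:\ \mathrm{Tr}\,X=1,\ \mathrm{range}\,X\subset E_r\}.$$
Then $\dim E_r$ is the number of complex Jordan blocks with eigenvalue of modulus $r$. In particular, a conjugate pair counts twice.

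Let $h$ be the value function of the *noiseless problem*, in which $g^0_\gamma$ replaces $g_\gamma$ and all prices are zero. It is monotone and positively homogeneous, and $h\le V$. When $\beta\Theta<1$, define
$$\varrho(X)=\frac{h(X)}{\mathrm{Tr}\,X+\beta h(X)},\qquad\Gamma_r=\inf_{T\ge1}\ \sup_{X\in\mathcal S_r}\Big(\prod_{k=0}^{T-1}\varrho(A^kXA'^k)\Big)^{1/T},\qquad\Gamma=\max_r\Gamma_r.$$
These numbers do not depend on $Q$, on the $R_i$, or on the prices.

**Proposition 5.** *If $\beta\Theta<1$, every optimal policy has growth rate at most $\Gamma$.*

**Proof.** See Appendix B.

As in [9], [10], the proof uses the value function as a Lyapunov function. Thanks to Lemma 4, its drift needs to be checked only on the sets $\mathcal S_r$, where it can often be evaluated.

**Lemma 6.** *Let $\Theta<1$.*

*(a) If $\dim E_r=1$, then $\Gamma_r\le\Theta_r$.*

*(b) If $r\le1$, then $\Gamma_r<1$.*

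*(c) There is $\beta_0<1$, depending only on $A$, the $C_i$ and the arrival laws, such that $\Gamma<1$ for $\beta>\beta_0$.*

**Proof.** See Appendix B.

We can now state the main result.

**Proposition 7.** *Fix $A$, $Q$ and $\beta\in[0,1)$. The following are equivalent.*

*(a) $\dim E_r=1$ for every radius $r>1$.*

*(b) On every stabilizable network, every optimal policy is stabilizing.*

*If (a) fails, then for each $\mu\ge0$ there is a stabilizable Rayleigh network, with four sensors and the simple receiver, on which no optimal policy is stabilizing.*

**Proof.** See Appendix B.

Condition (a) allows Jordan blocks of any size and places no restriction on eigenvalues in the closed unit disc. For such plants, even the one-step-ahead policy with an arbitrarily high price of power is stabilizing whenever some policy is.

## 6 Special case: real poles and conjugate pairs

When condition (a) fails, we ask how large $\beta$ must be. We consider two kinds of radius.

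- The radius $r$ is *real* if $A=rI$ on $E_r$ or $A=-rI$ on $E_r$. This covers identical agents with positive real poles.
- The radius $r$ is a *regular pair* if $\dim E_r=2$, its eigenvalues are not real, and $E_r\cap\ker C_i\cap\ker C_jA^t=\{0\}$ for all $t\ge1$ and all sensors $i,j$ that do not vanish on $E_r$.

**Proposition 8.** *Let $\beta\Theta<1$, and let $r$ be real or a regular pair. Put $m=\dim E_r$, $a=\Theta_r$, $b=r^2-a$ and $\zeta=\beta b/(1-\beta a)$. Then*
$$\Gamma_r\le\bar\Gamma_m:=a+b\,\frac{\sum_{j=0}^{m-2}\zeta^j}{\sum_{j=0}^{m-1}\zeta^j}. \tag{5}$$

**Proof.** See Appendix C.

**Corollary 9.** *Suppose that every radius $r>1$ has $\dim E_r\le2$ and is real or a regular pair. This holds for Lebesgue-almost every $(A,C_1,\dots,C_N)$. If $\Theta<1$ and*
$$\beta>\frac{r^2-1}{r^2-1+(1-\Theta_r)^2} \tag{6}$$
*for each $r>1$ with $\dim E_r=2$, then every optimal policy is stabilizing.*

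**Proof.** See Appendix C.

For real radii these bounds are sharp in two senses. An *enlargement* of a network adds sensors and actions, while the old actions are unchanged and deliver nothing from the new sensors. An enlargement cannot increase $\Theta$, $h$ or $\Gamma$.

**Proposition 10.** *(a) Let $\beta\Theta<1$, let $r>1$ be a real radius, and let $0<\theta<\Gamma_r$. There are an enlargement by one action and a covariance $P_0$ for which every optimal policy has $\mathbb E\,\mathrm{Tr}\,P_k\ge\theta^k$ for all $k$.*

*(b) Let $A=rI_m$ with $r>1$ and $m\ge2$. Let $0<a<1$ and $a<\theta<\bar\Gamma_m$. There are a Rayleigh network with $\Theta=a$ and a covariance $P_0$ for which every optimal policy has $\mathbb E\,\mathrm{Tr}\,P_k\ge\theta^k$ for all $k$.*

**Proof.** See Appendix C.

Suppose that $\Theta<1$ and all radii larger than one are real. If $\Gamma<1$, optimal policies stabilize the network and all its enlargements. If $\Gamma>1$, offering the estimator one extra action can make every optimal policy unstable. By part (b), the threshold (6) cannot be lowered.

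## 7 Examples

*The simulated systems of [1].* There $\alpha=0.75$ and $\sigma^2=0.1$, so a sensor transmitting alone at full power has loss probability $q=1-e^{-0.075}\approx0.072$.

For the two drones, the only radius is $1$ and $\Theta=q$. By Proposition 7, all optimal policies are stabilizing, for every $\beta$ and $\mu$ and for both receivers.

For the two pendulums, the unstable radius $r\approx e^{0.07}$ is real, with $\dim E_r=2$ and $\Theta_r=r^2q\approx0.083$. The right side of (6) is about $0.152$, so every $\beta\ge0.16$ gives stability.

*Instability with SIC under the hypotheses of [1].* Fix $\beta\in[0,1)$ and $\mu\ge0$. Choose $r$ and $q_0$ with
$$r^2>\frac2{1-\beta},\qquad\frac1{r^2}<q_0<\frac1{2+\beta r^2}.$$
Let $A=rI_2$ and $Q=I$, and let sensor $i$ measure coordinate $i$ with $R_i=1$. Use SIC with $s_i=1$, powers in $\{0,1\}$, and $\alpha=(1+q_0)/(1-q_0)$.

When both sensors transmit, the ratio of the received powers lies in $[1/\alpha,\alpha]$ with probability $q_0$, and then both packets are lost. The loss probability $\bar q$ of each packet tends to $q_0$ as $\sigma\to0$. Take $\sigma$ so small that $2\bar q<1-\beta r^2\bar q$ and $e^{-\alpha\sigma^2}>1-r^{-8}$. The latter inequality is the second sufficient condition of [1].

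From $P=LI$, always using both sensors costs at most $2Lr^2\bar q/(1-\beta r^2\bar q)+c$. Any other first action leaves a coordinate unobserved and costs at least $Lr^2$. Thus joint transmission is the only minimizer of (3) at $LI$ for all large $L$. A double loss maps $LI$ to $(r^2L+1)I$. Every optimal policy started from a large $LI$ therefore has
$$\mathbb E\,\mathrm{Tr}\,P_k\ge2L(r^2q_0)^k\to\infty.$$

## 8 Conclusions

For memoryless channels and plants reachable from their noise, we have determined when discounted power allocation is well posed, and for which plants its solution is stabilizing on every stabilizable network. On the other plants, stability can depend on the discount factor. For a particular network $\Gamma$ is only an upper bound on the growth rate, and the boundary case $\Gamma=1$ is not decided here. Channels with memory are left open.

## Appendix A. Proofs of Sec. 3 and Sec. 4

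**Proof of Lemma 1.** Part (a) follows from $q_i=1-e^{-\sigma^2/s_i}$.

For each active sensor $i$, consider the event that its received power exceeds the sum of the others. These events are disjoint and have probabilities $p_i>0$. By memorylessness of the exponential law, packet $i$ is decoded with probability $p_i(1-q_i)$.

The arrival law is thus a mixture of the single-sensor laws, with weights $p_i$, and of silence. The price of the action is at least the average price in this mixture. Parts (b) and (c) follow. ∎

**Proof of Lemma 2.** We use Schmidt's theorem [13]. Consider a nonzero complex linear recurrence sequence of order at most $n$ whose characteristic roots are nonzero, with no ratio of distinct roots a root of unity. The theorem bounds its number of zeros in terms of $n$ alone.

(a) Fix $\theta_1\in(\Theta,\theta)$. For a radius $r$, put $p_r=\min\{1,\theta_1/r^2\}$. Let $\mathcal Z_r$ be the sum of the generalized eigenspaces of $A$ for eigenvalues of modulus less than $r$. We claim that
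$$\prod_{t\in I}q(A^te)\le c\,p_r^{|I|} \tag{7}$$
uniformly over $e\notin\mathcal Z_r$ and over intervals $I$ of nonnegative integers.

Some polynomial in $A^d$ maps $e$ to an eigenvector $z$ of $A^d$ whose eigenvalue has modulus at least $r^d$. Suppose $C_iA^sz\ne0$ with $0\le s<d$. Then some coordinate of the sequence $(C_iA^{s+dj}e)_{j\ge n}$ is not identically zero. By the choice of $d$, Schmidt's theorem applies to it.

Hence, apart from a bounded number of times $t$, every sensor that sees $A^tz$ also sees $A^te$, so that $q(A^te)\le q(A^tz)$. The sequence $q(A^tz)$ has period $d$, and its product over a period is at most $p_r^d$. Splitting $I$ into periods, and discarding the boundedly many that are incomplete or contain an exceptional time, gives (7).

Now set $W_0=\mathbb R^n$ and $W_{t+1}=W_t\cap\ker C_{\gamma(t)}A^t$. In slot $t$, choose the action that minimizes the probability of $W_{t+1}=W_t$. This probability is at most $q(A^te)$ for each $e\in W_t$.

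The subspace shrinks in at most $n$ slots, and there are at most $(T+1)^n$ possible sets of such slots before time $T$. Conditioning at the start of each interval between them and using (7), we get
$$\mathbf P(W_T\not\subset\mathcal Z_r)\le c\,T^np_r^T.$$
If $r$ is the largest radius with $W_T\not\subset\mathcal Z_r$, then $\|A^T|_{W_T}\|^2\le cT^{2n}r^{2T}$. If there is no such radius, this norm vanishes for $T\ge n$. So we can fix $T$ with
$$\mathbb E\|A^T|_{W_T}\|^2\le cT^{3n}\theta_1^T\le\theta^T.$$

Stack the received data as $y=O_Tx(0)+\text{noise}$, so that $\ker O_T=W_T$. The estimate $A^TO_T^+y$ shows that
$$\mathrm{Tr}\,P_T\le\|A^T|_{W_T}\|^2\,\mathrm{Tr}\,P_0+c_T,$$
where $c_T$ is finite because there are finitely many arrival patterns. Restarting the policy every $T$ slots gives (4).

(b) By reachability and $R_i\succ0$, there is $\varepsilon>0$ such that every composition of $n$ maps $g_\gamma$ sends $0$ to a matrix $\succeq\varepsilon I$. This settles the case $\Theta=0$.

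Otherwise let $r$ and $z$ attain $\Theta$, and put $Z_k=\mathrm{Re}(A^kzz^*A'^k)$. Let $\chi_{j\ell}$ be the indicator that $C_{\gamma(t)}A^tz=0$ for all $jn\le t<\ell n$. Induction on $\ell$, using (2), gives
$$P_{\ell n}\succeq\varepsilon\sum_{j=1}^{\ell}\chi_{j\ell}\,\frac{Z_{\ell n}}{\mathrm{Tr}\,Z_{jn}}.$$
Under any policy,
$$\mathbb E\chi_{j\ell}\ge\prod_{t=jn}^{\ell n-1}q(A^tz)\ge c\,(\Theta/r^2)^{(\ell-j)n}.$$
Since $\mathrm{Tr}\,Z_k$ is within constant factors of $r^{2k}$, the bound follows. ∎

**Proof of Proposition 3.** If $\beta\Theta<1$, apply Lemma 2(a) with $\beta\theta<1$ and sum (4) to bound $V$. A fixed choice of minimizer in (3) is then a stationary optimal policy. If $\beta\Theta\ge1$, Lemma 2(b) shows that the terms of the cost series do not tend to zero. Part (b) follows directly from the two parts of Lemma 2. ∎

## Appendix B. Proofs of Sec. 5

**Proof of Lemma 4.** Fix the arrivals. Write the data received before slot $t$ as $O_tx(0)+D_t\eta$, where $\eta$ collects the whitened noises. The information matrix $Y_t=O_t'(D_tD_t')^{-1}O_t$, taken as zero if nothing is received, does not depend on $P_0$. It satisfies
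$$e'Y_te=\min\{|\eta|^2:\ O_te+D_t\eta=0\},$$
so it is nondecreasing in $t$.

It is also bounded: $Y_t\preceq\bar yI$, with $\bar y\ge1$ independent of $t$ and of the arrivals. Indeed, the process noise can steer $e$ to zero in $n$ steps, while the measurement noise cancels the outputs in those steps.

Let $\det^+$ denote the product of the nonzero eigenvalues, with $\det^+0=1$. Define integers $M_0=1<M_1<\dots<M_{n+1}=M$ as follows. Given $M_j$, let $\varepsilon_j>0$ be the minimum of $\det^+Y_{M_j}$ over all arrival patterns, and choose
$$M_{j+1}\ge\frac1\delta\Big(M_j+\frac{\log(\bar y^n/\varepsilon_j)}{\log(1+\delta)}\Big).$$

For any arrival sequence, the ranks of $Y_{M_j}$ and $Y_{M_{j+1}}$ agree for some $j\le n$. Between these two times, $\det^+Y_t$ is nondecreasing and lies in $[\varepsilon_j,\bar y^n]$. It grows by a factor of at least $1+\delta$ whenever
$$Y_{t+1}\preceq(1+\delta)Y_t \tag{8}$$
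fails. Hence (8) fails in at most $\delta M_{j+1}$ of the first $M_{j+1}$ slots.

The covariance of $x(0)$ given the data before slot $t$ is
$$\Sigma_t=P_0^{1/2}\big(I+P_0^{1/2}Y_tP_0^{1/2}\big)^{-1}P_0^{1/2}.$$
So (8) implies $\Sigma_{t+1}\succeq\Sigma_t/(1+\delta)$.

The optimal root-mean-square error is a seminorm of the estimated variable. For $t\le M$, the variable $x(t)-A^tx(0)$ has root mean square at most a constant $c_M$. Therefore (8) gives
$$\sqrt{\mathrm{Tr}\,P(t|t)}\ \ge\ \sqrt{\mathrm{Tr}\,A^t\Sigma_{t+1}A'^t}-c_M\ \ge\ \frac{\sqrt{\mathrm{Tr}\,P_t}-c_M}{\sqrt{1+\delta}}-c_M.$$
Since $1/(1+\delta)>1-\delta$, such a slot is not $\delta$-effective if $\mathrm{Tr}\,P_t\ge L$ and $L$ is large.

As long as $M$ slots remain, we can thus remove an initial segment in which at most a fraction $\delta$ of the slots is $\delta$-effective. We then restart with the current covariance as prior. ∎

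**Lemma 11.** *Let $\beta\Theta<1$, $X\succeq0$ and $\varepsilon>0$. There are $H\succeq0$ and $c$ such that $\mathrm{Tr}\,HX\le h(X)+\varepsilon$ and, for all $P\succeq0$,*
$$V(P)\le\mathrm{Tr}\,HP+c,\qquad h(P)\le\mathrm{Tr}\,HP.$$
*In particular, $h$ is upper semicontinuous.*

**Proof.** Take an optimal noiseless policy from $X$, and regard its actions and gains $K$ as functions of the arrival history. Let $\Phi_k$ be the product of the first $k$ matrices $A-KC_\gamma$. The noiseless covariance is then $\Phi_kX\Phi_k'$.

Use the same actions for $T$ slots in the noisy problem started at $P$. By (1), $P_k\preceq\Phi_kP\Phi_k'+c_TI$ for $k\le T$. Since $V\le c_0(1+\mathrm{Tr})$ by Proposition 3, the bound on $V$ holds with
$$H=\mathbb E\Big[\sum_{k=1}^T\beta^{k-1}\Phi_k'\Phi_k+c_0\beta^T\Phi_T'\Phi_T\Big].$$
The series defining $h(X)$ converges, so $\mathrm{Tr}\,HX\le h(X)+\varepsilon$ for large $T$. Finally, $h(P)\le V(LP)/L$ for every $L>0$, which gives the bound on $h$. ∎

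**Proof of Proposition 5.** Fix $\theta>\Gamma$. For $P\ne0$ put $\hat P=P/\mathrm{Tr}\,P$ and $\omega(P)=V(P)/F(P)$. The function $\omega$ is positive, and it is bounded on $\{\mathrm{Tr}\,P\ge1\}$.

We first show that, for some $L\ge1$ and $c$, every covariance path satisfies
$$\mathrm{Tr}\,P_k\ge L\ \text{ for all }k<T\quad\Longrightarrow\quad\prod_{k<T}\omega(P_k)\le c\,\theta^T. \tag{9}$$
Otherwise there is a sequence of paths whose lengths $T$ and smallest traces tend to infinity, and whose products exceed $\theta^T$. Along a subsequence, the empirical measures of $\hat P_0,\dots,\hat P_{T-1}$ converge weakly to a probability measure $\nu$ on the compact set $\mathcal D=\{X\succeq0:\mathrm{Tr}\,X=1\}$. We derive a contradiction in three steps, by the device used in semi-uniform ergodic theorems [14].

*Step 1: $\nu$ is invariant.* For $k\ge n$ we have $P_k\preceq A^nP_{k-n}A'^n+cI$. So, along the sequence, these $\hat P_k$ approach
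$$\mathcal D_0=\{X\in\mathcal D:\mathrm{range}\,X\subset\mathrm{range}\,A^n\}$$
uniformly, and $\nu(\mathcal D_0)=1$. On a compact neighbourhood of $\mathcal D_0$, $\mathrm{Tr}\,AXA'$ is bounded away from zero and $f(X)=AXA'/\mathrm{Tr}\,AXA'$ is continuous.

If slot $k\ge n$ is not $\delta$-effective, then $P_{k+1}=AP(k|k)A'+Q$ gives $\hat P_{k+1}=f(\hat P_k)+O(\delta)+o(1)$. By Lemma 4, every Lipschitz function $\varphi$ satisfies $\int(\varphi\circ f-\varphi)\,d\nu=O(\delta)$. Since $\delta$ is arbitrary, $\nu$ is $f$-invariant.

*Step 2: $\nu$ is carried by $\mathcal S=\bigcup_r\mathcal S_r$.* For $X=BB'\in\mathcal D_0$, the leading term of the Jordan expansion is
$$A^kB=k^sr^k\big(B_k+o(1)\big),\qquad B_k=\sum_{|\lambda|=r}(\lambda/r)^kB^{(\lambda)},$$
for some radius $r$ and integer $s\ge0$. The columns of $B^{(\lambda)}$ lie in $\ker(A-\lambda I)$, and the $B^{(\lambda)}$ are not all zero. Thus $B_k$ has columns in $E_r$, and its norm is bounded away from zero and infinity.

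It follows that $\mathrm{dist}(f^k(X),\mathcal S)\to0$. Invariance and dominated convergence give $\int\mathrm{dist}(\cdot,\mathcal S)\,d\nu=0$.

*Step 3: the contradiction.* The sets $\mathcal S_r$ are disjoint and $f$-invariant. For every $\ell\ge1$,
$$\int_{\mathcal S_r}\log\varrho\,d\nu=\int_{\mathcal S_r}\frac1\ell\sum_{k<\ell}\log\varrho\circ f^k\,d\nu.$$
Hence $\int\log\varrho\,d\nu\le\log\Gamma$, where the value $-\infty$ is allowed.

The function $\log\varrho$ is upper semicontinuous and bounded above on $\mathcal D$. So there is a continuous $\psi>\log\varrho$ with $\int\psi\,d\nu<\log\theta$. By Lemma 11, $\limsup\omega(P)\le\varrho(X)$ as $\mathrm{Tr}\,P\to\infty$ and $\hat P\to X$. By compactness, $\log\omega(P)\le\psi(\hat P)$ whenever $\mathrm{Tr}\,P$ is large. Averaging along our paths gives $\log\theta\le\int\psi\,d\nu$, a contradiction. This proves (9).

*Conclusion.* Under an optimal policy, (3) gives
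$$\mathbb E[F(P_{k+1})\,|\,\text{past}]\le V(P_k)=\omega(P_k)F(P_k).$$
So $F(P_k)/\prod_{s\le t<k}\omega(P_t)$ is a supermartingale for $k\ge s$.

Fix $k\ge1$. For $0\le s\le k$, let $\mathcal E_s$ be the event that $\mathrm{Tr}\,P_t\ge L$ for all $s\le t<k$. By (9),
$$\mathbb E\big[F(P_k)\mathbf 1_{\mathcal E_s}\,\big|\,\text{history before slot }s\big]\le c\,\theta^{k-s}F(P_s).$$
Consider the least $s$ for which $\mathcal E_s$ occurs. If $s=0$, then $\mathrm{Tr}\,P_0\ge1$, so $F(P_0)\le c\,\mathrm{Tr}\,P_0$. If $s\ge1$, then $\mathrm{Tr}\,P_{s-1}<L$, so $F(P_s)$ is bounded by a constant. Summing over $s$ and using $\mathrm{Tr}\le F$ gives (4). ∎

**Proof of Lemma 6.** (a) Let the unit vector $z$ span $E_r$, and put $a=r^2q(z)\le\Theta_r$. Repeating an action that attains $q(z)$ gives $h(zz')\le a/(1-\beta a)$. Hence $\varrho(zz')\le a$.

(b) On semidefinite matrices with range in $E_r$, the linear function $\bar F(X)=\sum_{k\ge0}\beta^k\mathrm{Tr}\,A^kXA'^k$ is finite and within constant factors of the trace. Since $h(X)\le\bar F(AXA')$, we have
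$$\varrho(X)\le\bar\varrho(X):=\bar F(AXA')/\bar F(X).$$
The product of $\bar\varrho$ along $T$ steps of an orbit telescopes to at most $cr^{2T}$. This proves $\Gamma_r\le r^2$ and settles $r<1$.

Now let $r=1$ and $X\in\mathcal S_1$. There are $k<n$ and a sensor $i$, received with positive probability under some action, such that $C_iA^kX\ne0$. Otherwise the invariant subspace generated by the range of $X$ would contain a complex eigenvector $z$ with $q(z)=1$, contradicting $\Theta<1$.

Since $A$ is injective on $E_1$, receiving sensor $i$ at $A^kXA'^k$ strictly reduces the next noiseless trace. So $\varrho<\bar\varrho$ at that point. The upper semicontinuous function $\prod_{k<n}(\varrho/\bar\varrho)(A^kXA'^k)$ therefore has a maximum $s<1$ on $\mathcal S_1$. It follows that $\Gamma_1\le s^{1/n}<1$.

(c) Apply Lemma 2(a) with $\theta<1$, and let $L\to\infty$ in $h(X)\le V(LX)/L$. This shows that $\bar\kappa=\sup_\beta\sup_{\mathcal D}h$ is finite. Then $\Gamma\le\bar\kappa/(1+\beta\bar\kappa)$, which is less than one when $(1-\beta)\bar\kappa<1$. ∎

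**Proof of Proposition 7.** Assume (a). A stabilizable network has $\Theta<1$ by Proposition 3. Then $\Gamma<1$ by Lemma 6(a,b), and (b) follows from Proposition 5.

Now let $\dim E_r\ge2$ for some $r>1$. Choose an invariant plane $E\subset E_r$, with orthonormal basis $e_1,e_2$ and orthogonal projector $\Pi$. On $E$, the positive and negative powers of $A/r$ are bounded. Let $\rho(A)$ be the spectral radius, and let $0<\varepsilon<\min\{1/4,r^2-1\}$. Use Lemma 1 with $R_i=I$ and the following sensors.

| Sensor | Output matrix | Loss probability when alone |
|---|---|---|
| 1 | $I-\Pi$ | $q_1=1/(2\rho(A)^2)$ |
| 2 and 3 | $e_1'$ and $e_2'$ | $q^-=(1-\varepsilon)/r^2$ |
| 4 | $I$ | $q^+=(1+\varepsilon)/r^2$ |

*The network is stabilizable.* Let $z$ be an eigenvector of $A^d$ with nonzero eigenvalue. If $z$ lies in the complexification of $E$, every $A^tz$ is seen by sensor 2 or 3. Otherwise every $A^tz$ is seen by sensor 1. So $\Theta\le1-\varepsilon$.

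Removing sensor 4 and raising $q^-$ to $1/r^2$ can only increase $V$, by monotonicity in value iteration. The resulting network has $\Theta\le1$. Hence $F\le c(1+\mathrm{Tr})$ with $c$ independent of $\varepsilon$.

*Three estimates.* Start from $P_0=LI$ with $L\ge1$. Let $\mathcal E_k$ be the event that no packet from sensors 2, 3 or 4 arrives before slot $k$. On $\mathcal E_k$, (2) gives $P_k\succeq LA^k\Pi A'^k$. Put
$$\Lambda=Lr^{2k},\qquad F_0=F(g_\emptyset(P_k)),\qquad F_i=F(g_{\{i\}}(P_k)).$$
We claim that on $\mathcal E_k$
$$F_2,F_3\ge c_1\Lambda,\qquad F_4\le c_2,\qquad F_1\le c_2\Lambda, \tag{10}$$
with positive constants independent of $k$, $L$ and $\varepsilon$.

The matrix $AP_kA'$ has two eigenvalues of size at least $c_1\Lambda$, and a scalar measurement subtracts a matrix of rank one. This gives the first bound. The second follows from (1) with $K=A$.

For the third, let $\Pi_r$ be the spectral projector for the eigenvalues of modulus $r$, and let $A_r$ be the restriction of $A$ to its range. The matrix $J_k=A^k\Pi A_r^{-k}\Pi_r$ is the identity on $E$, and its norm grows at most polynomially in $k$. The estimate $(I-J_k)y_1(k)$ of $x(k)$ has error $J_kx(k)-(I-J_k)v_1(k)$, where
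$$J_kx(k)=A^k\Pi\Big(\Pi_rx(0)+\sum_{j<k}A_r^{-j-1}\Pi_rw(j)\Big).$$
Since $r>1$, the bracket has covariance at most $cLI$. So the mean-square error is at most $c\Lambda$, which proves the third bound.

*Sensors 2 and 3 are not used.* Suppose that on $\mathcal E_k$ transmitting from $i\in\{2,3\}$ alone minimizes (3). Comparison with sensor 1 gives $q^-F_0\le q_1F_0+F_1$. Since $q^--q_1\ge1/(4r^2)$, we get $F_0\le4r^2c_2\Lambda$.

Comparison with sensor 4 gives $(1-q^-)F_i\le(q^+-q^-)F_0+F_4$. By (10),
$$(1-r^{-2})c_1\Lambda\le8\varepsilon c_2\Lambda+c_2.$$
For small $\varepsilon$ and large $L$, this is false for every $k$.

By Lemma 1(c), no minimizer activates sensor 2 or 3 on $\mathcal E_k$. Therefore $\mathbf P(\mathcal E_k)\ge(q^+)^k$ under every optimal policy, and $\mathbb E\,\mathrm{Tr}\,P_k\ge cL(1+\varepsilon)^k$. ∎

## Appendix C. Proofs of Sec. 6

**Proof of Proposition 8.** Put $q=a/r^2$, and let $B_j$ be binomial with $j$ trials and success probability $1-q$. We first find a policy under which, without noise, the first $j$ slots fail to determine a state in $E_r$ with probability at most $\mathbf P(B_j<m)$.

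For a real radius, pick in each slot a nonzero $z\in E_r$ that is still unobserved, and use an action attaining $q(z)\le q$. Each success lowers the unobserved dimension. For a regular pair, repeat an action attaining $q(z)\le q$ for a complex eigenvector $z$. Any two successes determine the state.

Fix $X\in\mathcal S_r$, and put $X_k=r^{-2k}A^kXA'^k$ and $t_k=\mathrm{Tr}\,X_k$. The $t_k$ lie between positive constants, uniformly in $X$. Define
$$\phi^{(i)}_k=\sum_{j\ge0}(\beta r^2)^j\,\mathbf P(B_j<i)\,t_{k+j}.$$
For $1\le i\le m$ these numbers also lie between positive constants, because $\beta a<1$. We have $\phi^{(0)}_k=0$ and, for $i\ge1$,
$$\phi^{(i)}_k=t_k+\beta\big(a\phi^{(i)}_{k+1}+b\phi^{(i-1)}_{k+1}\big). \tag{11}$$

The policy above gives $h(X_k)\le a\phi^{(m)}_{k+1}+b\phi^{(m-1)}_{k+1}$. By (11), $\varrho(X_k)$ is at most this bound divided by $\phi^{(m)}_k$. Hence
$$\prod_{k<T}\varrho(X_k)\le c\prod_{k=1}^T\Big(a+b\,\frac{\phi^{(m-1)}_k}{\phi^{(m)}_k}\Big). \tag{12}$$

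For a real radius, $t_k=1$, so $\phi^{(i)}_k$ equals
$$\phi^{(i)}:=\frac1{1-\beta a}\sum_{j=0}^{i-1}\zeta^j.$$
Then (5) follows from (12).

For a regular pair with $\beta b=0$, we have $\bar\Gamma_2=a+b$ and (12) again suffices. Let $\beta b>0$, and put $\Delta_k=\phi^{(2)}_k-\phi^{(1)}_k$ and $\tau_k=\phi^{(1)}_k/\Delta_k$. By (11), the $\Delta_k$ lie between positive constants and
$$\beta(a+b\tau_k)=\Delta_{k-1}/\Delta_k.$$

The $k$th factor on the right of (12) is $a+b\tau_k/(1+\tau_k)$. The derivative of $\log(a+b\tau/(1+\tau))$ with respect to $\log(a+b\tau)$ is
$$\frac1{1+\tau}\cdot\frac{a+b\tau}{a+(a+b)\tau},$$
which decreases in $\tau$. The first logarithm is thus a concave function of the second.

At $\tau=1/\zeta$ we have $\beta(a+b\tau)=1$, and the factor equals $\bar\Gamma_2$. If $s$ is the slope of the tangent there, then
$$a+\frac{b\tau_k}{1+\tau_k}\le\bar\Gamma_2\Big(\frac{\Delta_{k-1}}{\Delta_k}\Big)^s.$$
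The product telescopes, so (12) is at most $c\,\bar\Gamma_2^{\,T}$. ∎

**Proof of Corollary 9.** We have
$$\bar\Gamma_2=\frac{r^2-\beta a^2}{1+\beta(r^2-2a)}.$$
This is smaller than one exactly when (6) holds, and larger than one under the reverse strict inequality. Now apply Lemma 6 and Propositions 8 and 5.

For almost every $A$, each radius carries either one simple real eigenvalue or one simple conjugate pair whose ratio is not a root of unity. In the second case $A^t$ has no real eigenvector in $E_r$ for $t\ge1$, so the regularity condition holds for $i=j$. For $i\ne j$ it excludes countably many null sets of pairs $(C_i,C_j)$. ∎

**Proof of Proposition 10.** (a) Let $\kappa=\max_{\mathcal S_r}h$. Since $r$ is real, $\Gamma_r=\kappa/(1+\beta\kappa)$. The noiseless optimality equation gives $h\le r^2(1+\beta h)$ on $\mathcal S_r$, so $\Gamma_r\le r^2$.

Let $\Pi$ be the orthogonal projector onto $E_r$. Add two sensors, with output matrices $I-\Pi$ and $I$, and one action $u^\circ$ of arbitrary price. Under $u^\circ$ only the new sensors transmit. The first is always received, and the second is lost with probability $\theta/r^2$. Tildes will denote value functions of the enlarged network.

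Always using $u^\circ$ shows that $\tilde h\le\theta/(1-\beta\theta)<\kappa$ on $\mathcal S_r$. Let $\mathcal T$ be the noiseless Bellman operator restricted to the old actions. The cone generated by $\mathcal S_r$ is invariant under all $g^0_\gamma$. If $\mathcal T\tilde h\le\tilde h$ held on this cone, value iteration would give $h\le\tilde h$ there, contradicting the definition of $\kappa$.

So some $X\in\mathcal S_r$ has $\mathcal T\tilde h(X)>\tilde h(X)$. Lemma 11 provides $H$ with
$$\mathrm{Tr}\,HX<\mathcal T\tilde h(X),\qquad\tilde V(P)\le\mathrm{Tr}\,HP+c.$$

Start from $P_0=LX+I$. Follow the path on which $u^\circ$ is always used and the full-state packet is always lost. By (2), $P_k=Lr^{2k}X+N_k$, where $N_k\succeq0$ does not depend on $L$. Taking $K=A$ in (1) gives $\mathrm{Tr}\,N_{k+1}\le r^2\,\mathrm{Tr}\,N_k+c$, so $\mathrm{Tr}\,N_k\le cr^{2k}$. Therefore
$$\tilde V(P_k)\le r^{2k}\big(L\,\mathrm{Tr}\,HX+c\big).$$

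By monotonicity, every old action has value at least $Lr^{2k}\,\mathcal T\tilde h(X)$ in (3). For large $L\ge1$, the action $u^\circ$ is thus the only minimizer along the whole path. Every optimal policy follows this path for $k$ slots with probability $(\theta/r^2)^k$. Hence $\mathbb E\,\mathrm{Tr}\,P_k\ge L\theta^k$.

(b) We choose sensors so that, as in secret sharing, all of them are needed to reveal the dominant coordinate. For $\delta>0$, take $m$ scalar sensors measuring
$$\delta x_1+x_2+\dots+x_m,\qquad x_2,\qquad\dots,\qquad x_m.$$
Allow at most one transmission per slot, with loss probability $q=a/r^2$ and price $\mu$. Then $\Theta=a$.

Start the noiseless problem at $X=\mathrm{diag}(1,\delta,\dots,\delta)$. While some sensor has not been received, the conditional variance of $x_1(0)$ is at least $1/(1+\delta)$. The number of packets received in $j$ slots is stochastically at most $B_j$. Therefore
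$$h(X)\ge\frac1{1+\delta}\sum_{j\ge1}\beta^{j-1}r^{2j}\,\mathbf P(B_j<m)=\frac{a\phi^{(m)}+b\phi^{(m-1)}}{1+\delta}.$$
Since $\mathrm{Tr}\,X\to1$ as $\delta\to0$, (11) gives $\liminf_{\delta\to0}\Gamma_r\ge\bar\Gamma_m$.

Choose $\delta$ with $\Gamma_r>\theta$, and apply the construction in (a) with price $\mu$. Here $\Pi=I$, so it adds only a full-state sensor with loss probability $\theta/r^2>q$. Thus $\Theta$ remains equal to $a$. By Lemma 1, the corresponding Rayleigh network has the same $\Theta$ and the same unique minimizer along the path. ∎
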